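# Recovering the specialization in skew Howe duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a large random partition from a dual Schur measure reveals the two alphabets that define the measure. For parameters bounded away from $0$ and $\infty$, and a rectangle whose sides grow proportionally, we prove three results. 1) The limit shape never determines the limiting histograms of the parameters, because it is invariant under a free multiplicative convolution acting on both alphabets at once. 2) If the parameters are sampled from piecewise Hölder functions of exponent above $1/2$, there are macroscopically different parameters for which the law of the whole partition stays at arbitrarily small relative entropy. 3) Up to scaling, the histograms admit a uniformly consistent estimator from $M_n$ independent partitions if and only if $M_n\to\infty$. The main tool is a finite-size bound on Fisher information.

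## 1. Introduction

**Motivation.** Betea, Nazarov and Scrimshaw [BNS] attach a random Young diagram in an $n\times k$ rectangle to two functions $f,g$, and compute its limit shape and edge fluctuations. The full version [BNNS] treats piecewise $C^1$ functions. We consider the inverse question: can $f$ and $g$ be read off from the diagram?

A parameter count is encouraging. The measure depends on $n+k-1$ parameters, and the mean diagram is described by $n+k-1$ numbers. Nevertheless the answer is no, even if one sees every box of the diagram. The missing information lies in the covariance of the fluctuations, which one sample cannot reveal.

**Combinatorial description.** Skew Howe duality [Ho] is the decomposition $\bigwedge(\mathbb C^n\otimes\mathbb C^k)=\bigoplus_\lambda V_{\mathrm{GL}_n}(\lambda)\otimes V_{\mathrm{GL}_k}(\lambda')$. For positive $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_k)$, its character gives a probability measure on partitions in the rectangle. Put $N=n+k$ and
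$$r=(x_1,\dots,x_n,-1/y_1,\dots,-1/y_k),\qquad \mu_r(\lambda)=\frac{s_\lambda(X)s_{\lambda'}(Y)}{\prod_{i,j}(1+x_iy_j)},\qquad \nu_r=\frac1N\sum_i\delta_{r_i}.$$
The particles $S=\{\lambda_i+n-i\}_{i\le n}$ and holes $\{n-1+j-\lambda'_j\}_{j\le k}$ partition $\{0,\dots,N-1\}$. With $\Delta$ the Vandermonde determinant, the bialternant formula gives
$$\mu_r(\lambda)=\pm\frac{\det[r_i^m]_{i\le n,\,m\in S}\ \det[r_i^m]_{i>n,\,m\notin S}}{\Delta(r)},\tag{1.1}$$
where the sign does not depend on $r$. Permuting either alphabet, or multiplying $r$ by a positive constant, does not change $\mu_r$. So the most one can hope to recover is $\nu_r$ up to dilation.

A sequence of parameter vectors is *admissible with limit $\nu$* if $k/n\to c\in(0,\infty)$, all $|r_i|$ stay in a compact subset of $(0,\infty)$, and $\nu_r\to\nu$ weakly. The possible limits, also called admissible, are the probability measures compactly supported in $\mathbb R\setminus\{0\}$ that charge both half-lines. In the setting of [BNS],
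$$x_i=f(i/n),\qquad y_j=g(j/k),\tag{1.2}$$
knowing $\nu$ means knowing $c$ and the monotone rearrangements of $f$ and $g$.

Along an admissible sequence, $N^{-1}\sum_{m\in S}\delta_{m/N}$ converges in probability to a measure $\rho_\nu(\tau)\,d\tau$ on $[0,1]$; we rederive this in Section 4. The density $\rho_\nu$ encodes the limit shape.

**Main results.** We write $\boxtimes$ for free multiplicative convolution.

**Theorem 1.1.** *Let $\nu$ be admissible. For every probability measure $\eta$ compactly supported in $(0,\infty)$, we have $\rho_{\nu\boxtimes\eta}=\rho_\nu$ almost everywhere. As $\eta$ ranges over such measures with $\int\log b\,\eta(db)=0$, no two of the measures $\nu\boxtimes\eta$ are dilates of each other.*

Thus each of these limit shapes comes from an infinite-dimensional family of specializations. One might expect finer statistics to separate the members of a family. The next theorem controls all statistics at once. Put $\mathrm{KL}(\mu'\|\mu)=\sum_\lambda\mu'(\lambda)\log(\mu'(\lambda)/\mu(\lambda))$.

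**Theorem 1.2.** *Let $r$ be an admissible sequence with limit $\nu$, and let $\eta$ be a probability measure on $[e^{-\varepsilon},e^{\varepsilon}]$. There is an admissible sequence $\tilde r$, with the same $n,k$ and with limit $\nu\boxtimes\eta$, such that the following hold.*

*(a) We always have $\mathrm{KL}(\mu_{\tilde r}\|\mu_r)=O(\sqrt n)$.*

*(b) Suppose that $r$ is given by (1.2), where $f,g$ are bounded away from zero and piecewise Hölder with exponent greater than $1/2$. There are $C,\varepsilon_0>0$, depending only on $f,g,c$, such that for $\varepsilon\le\varepsilon_0$ and all large $n$,*
$$\mathrm{KL}(\mu_{\tilde r}\|\mu_r)\le C\varepsilon^2 .$$

Here "piecewise" refers to a finite partition of $[0,1]$ into intervals of positive length. The number $\varepsilon$ is fixed as $n\to\infty$. By Pinsker's inequality, the two laws in (b) stay within total variation distance $O(\varepsilon)$. Example 3.1 gives bounded relative entropy for arbitrarily large $\varepsilon$. We prescribe only the limiting histogram of $\tilde r$, and do not claim that $\tilde r$ has exactly the form (1.2).

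The third theorem says how many diagrams are needed. Fix $\kappa>1$ and $k=k(n)$ with $k/n\to c\in(0,\infty)$. Let $\mathcal R_n$ be the set of parameter vectors with $\kappa^{-1}\le|r_i|\le\kappa$ and $\prod_i|r_i|=1$. The last condition removes the dilation. Let $W_1$ be the Wasserstein distance.

**Theorem 1.3.** *There are estimators $\hat\nu_n$, functions of $M_n$ independent samples from $\mu_r$, with*
$$\sup_{r\in\mathcal R_n}\mathbb E\,W_1(\hat\nu_n,\nu_r)\to0$$
*if and only if $M_n\to\infty$.*

The negative results come from a statement valid for all $n,k$ and all positive parameters. Call a nonempty set $J$ of indices a *cluster* if the $r_i$ with $i\in J$ have one sign and
$$|\log(r_i/r_l)|\le\tfrac18\sqrt{|J|/N}\qquad(i,l\in J).$$
Let $\operatorname{cl}(r)\le N$ be the least number of blocks in a partition of the indices into clusters.

**Theorem 1.4.** *Let $H=\operatorname{diag}(r)$, let $B$ be Hermitian with spectrum in $[e^{-\varepsilon},e^\varepsilon]$, and let $U$ be Haar distributed in $SU(N)$. Let $\tilde r$ be the spectrum of $B^{1/2}UHU^*B^{1/2}$, with its $n$ positive entries listed first. Then*
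$$\mathbb E_U\,\mu_{\tilde r}=\mu_r,\qquad \mathbb E_U\,\mathrm{KL}(\mu_{\tilde r}\|\mu_r)\le800\sinh^2(\varepsilon)\ \mathbb E_U\operatorname{cl}(\tilde r).$$

**Connections to earlier work.** One instance of non-uniqueness is visible in [BNS, §3]: at $c=1$, the density in the first $q$-weight example equals $1/2$ for every $\gamma$. More generally, if $k=n$ and $y_i=1/x_i$, then (1.1) is symmetric in particles and holes, so the mean profile is exactly flat.

The mean value identity in Theorem 1.4 can also be deduced from Kieburg's spherical functions for Hermitian matrices [Ki, Theorem III.3 and Proposition III.4]. We include a short proof; our contribution in that theorem is the entropy bound. The moment formulas in Section 4 use the difference operator method of Borodin and Corwin [BC], and the curve used there is analogous to Biane's [Bi]. Green's function covariances are familiar in such models; see for example [BG].

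Inference from a Young diagram is much studied for Schur–Weyl duality, as quantum spectrum estimation [KW, OW, FOW]. There a single alphabet is unknown, and the question is how large the diagram must be. The obstruction found here moves two unknown alphabets together.

## 2. Free fermions and finite-size information bounds

The Fisher information about $\log|r_i|$ is
$$I_i(r)=\sum_\lambda\mu_r(\lambda)\bigl(r_i\partial_{r_i}\log\mu_r(\lambda)\bigr)^2.$$
Dual RSK produces $\lambda$ from a matrix of independent Bernoulli variables with means $b_{ij}=x_iy_j/(1+x_iy_j)$. That matrix carries information $\sum_jb_{ij}(1-b_{ij})$ about $\log x_i$, which is of order $N$ for admissible parameters. The diagram can carry far less.

**Proposition 2.1.** *If $i$ belongs to a cluster $J$ of size $m$, then $I_i(r)\le196N/m$. Consequently $\sum_iI_i(r)\le196N\operatorname{cl}(r)$.*

The idea is to use $\mathrm{GL}_n$ invariance to replace the derivative in $x_i$ by an average of many nearly orthogonal off-diagonal derivatives.

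*Proof.* By the symmetry $(X,\lambda)\leftrightarrow(Y,\lambda')$ we may assume $J\subset\{1,\dots,n\}$. By continuity we may assume the $x_l$ distinct. Regard $X,Y$ as diagonal matrices.

*Step 1: the Fock space.* On $\bigwedge(\mathbb C^n\otimes\mathbb C^k)$, let $\psi_{lj}$ be exterior multiplication by $e_l\otimes e_j$, and let $\psi^*_{lj}$ be its adjoint. With $Z=\prod_{l,j}(1+x_ly_j)$, set
$$\langle T\rangle=Z^{-1}\operatorname{Tr}\bigl(\wedge(X\otimes Y)\,T\bigr),\qquad\|T\|^2=\langle T^*T\rangle.$$
This state is diagonal in the occupation basis, with independent Bernoulli occupations of means $b_{lj}$.

Let $F(\lambda)=x_i\partial_{x_i}\log\mu_r(\lambda)$, and let $\hat F$ act by $F(\lambda)$ on the summand indexed by $\lambda$. Then $\hat F$ is self-adjoint, $\langle\hat F\rangle=0$, and $\|\hat F\|^2=I_i$. Keeping $F$ and $Z$ fixed, define a conjugation-invariant polynomial on $n\times n$ matrices:
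$$G(A)=Z^{-1}\operatorname{Tr}\bigl(\hat F\wedge(A\otimes Y)\bigr)=Z^{-1}\sum_\lambda F(\lambda)s_\lambda(A)s_{\lambda'}(Y).$$
Let $G_l$ be its derivative in the $l$-th diagonal entry at $X$. Since $F$ has mean zero, $x_iG_i=I_i$.

*Step 2: derivatives along cycles.* Let $\mathbf i=(i_1,\dots,i_p)$ have distinct entries, indexed cyclically, and put $R=\sum_lu_lE_{i_li_{l+1}}$, where the $E_{ab}$ are matrix units. The characteristic polynomial of $X(1+R)$ is
$$\prod_{a=1}^n(z-x_a)\cdot\Bigl(1-\prod_{l=1}^p\frac{x_{i_l}u_l}{z-x_{i_l}}\Bigr).$$
Computing the displacement of its roots to first order in $u_1\cdots u_p$ gives
$$\partial_{u_1}\cdots\partial_{u_p}G(X(1+R))\big|_{u=0}=x_{i_1}\cdots x_{i_p}\,G[\mathbf i],\qquad G[\mathbf i]:=\sum_{l}\frac{G_{i_l}}{\prod_{l'\ne l}(x_{i_l}-x_{i_{l'}})}.$$
Thus $G[\mathbf i]$ is a divided difference of the data $(x_l,G_l)$.

We compute the same derivative from the normal-ordered expansion
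$$\wedge(1+T)=\sum_p\frac1{p!}\sum T_{\alpha_1\beta_1}\cdots T_{\alpha_p\beta_p}\,\psi_{\alpha_1}\cdots\psi_{\alpha_p}\psi^*_{\beta_p}\cdots\psi^*_{\beta_1}$$
with $T=R\otimes1$. After grouping the operators by rows, the derivative equals $\langle\hat FT_{\mathbf i}\rangle$, where
$$T_{\mathbf i}=(-1)^{p-1}\sum_{j_1,\dots,j_p=1}^k\ \prod_{l=1}^p\psi_{i_lj_l}\psi^*_{i_lj_{l-1}},\qquad j_0=j_p .$$

For any ordering $i_1,\dots,i_m$ of $J$, Newton's interpolation formula gives
$$G_i=\sum_{p=1}^mG[i_1,\dots,i_p]\prod_{l<p}(x_i-x_{i_l}).$$
Average over all orderings, and write $(m)_p=m!/(m-p)!$. We obtain
$$I_i=\sum_{p=1}^m\frac1{(m)_p}\sum_{\mathbf i}\alpha_{\mathbf i}\langle\hat FT_{\mathbf i}\rangle,\qquad\alpha_{\mathbf i}=\frac{x_i}{x_{i_p}}\prod_{l<p}\Bigl(\frac{x_i}{x_{i_l}}-1\Bigr),\tag{2.1}$$
where $\mathbf i$ runs over $p$-tuples of distinct elements of $J$. The cluster condition gives $|x_i/x_l-1|\le d:=\frac16\sqrt{m/N}$ for $l\in J$. Hence $|\alpha_{\mathbf i}|\le a_p:=\frac76d^{p-1}$.

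*Step 3: an orthogonal expansion.* We use a Hoeffding decomposition over the rows. Put $\xi^l_{jj'}=\psi_{lj}\psi^*_{lj'}-\delta_{jj'}b_{lj}$. For a fixed row $l$, these operators have mean zero and norm at most $1$. They are pairwise orthogonal, because distinct off-diagonal ones change occupations differently and the diagonal ones are independent centered variables. Operators $\xi$ from different rows commute, and the state factorizes over rows. So distinct monomials in the $\xi$'s, with at most one factor from each row, are orthogonal and have norm at most $1$.

Expand each factor of $T_{\mathbf i}$ as $\xi+\delta b$, and let $Q\subset\{1,\dots,p\}$ be the set of positions where $\xi$ is chosen. The term $Q=\emptyset$ is a scalar, so it contributes nothing to (2.1). If $|Q|=q\ge1$, the Kronecker deltas leave $q$ column indices, still arranged in a cycle. After averaging over the row indices outside $Q$, the contribution is $\langle\hat FW_{p,Q}\rangle$ with
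$$W_{p,Q}=\frac1{(m)_q}\sum_{\mathbf i,\mathbf j}\alpha(\mathbf i,\mathbf j)\prod_{l=1}^q\xi^{i_l}_{j_lj_{l-1}},\qquad|\alpha(\mathbf i,\mathbf j)|\le a_p .$$
Here $\mathbf i$ is a $q$-tuple of distinct elements of $J$, and $\mathbf j\in\{1,\dots,k\}^{\mathbb Z/q}$.

*Step 4: counting coincidences.* Suppose $(\mathbf i,\mathbf j)$ and $(\mathbf i',\mathbf j')$ give the same monomial. Then $\mathbf i'=\mathbf i\circ\sigma$ and $\mathbf j'=\mathbf j\circ\sigma$ for a permutation $\sigma$ of $\mathbb Z/q$, and $j_{\sigma(l-1)}=j_{\sigma(l)-1}$ for all $l$. So $\mathbf j$ is constant on the cycles of the permutation $\omega$ defined by $\omega(\sigma(l)-1)=\sigma(l-1)$. Moreover, $\omega$ and one value of $\sigma$ determine $\sigma$. The number of coinciding ordered pairs is therefore at most
$$(m)_q\,q\sum_\omega k^{\#\text{cycles}(\omega)}=(m)_q\,q\,k(k+1)\cdots(k+q-1)\le(m)_q\,qN^q .$$
Since $(m)_q\ge(m/e)^q$, we get $\|W_{p,Q}\|\le a_p\sqrt q\,(eN/m)^{q/2}$. Summing over $Q$,
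$$\sum_{Q\neq\emptyset}\|W_{p,Q}\|\le p\,a_p\bigl(1+\sqrt{eN/m}\bigr)^p\le p\,a_p\bigl(3\sqrt{N/m}\bigr)^p=\tfrac72\,p\,2^{1-p}\sqrt{N/m}.$$
As $\sum_pp\,2^{1-p}=4$, the Cauchy–Schwarz inequality in (2.1) gives $I_i\le14\sqrt{N/m}\,\sqrt{I_i}$. ∎

## 3. A mean value property and relative entropy

For a Hermitian matrix with $n$ positive and $k$ negative eigenvalues, let $h_\lambda$ be the value of $\mu_r(\lambda)$ at its spectrum. This is a positive real-analytic function of the matrix. Indeed, the power sums of the $x_i$ and of the $y_j$ are contour integrals of the resolvent.

**Proof of Theorem 1.4: the identity.** By continuity we may assume the $r_i$ distinct. Replace $B$ by $B^\zeta$ with $\zeta\in\mathbb R$. Then $\mathbb E_U\mu_{\tilde r}(\lambda)$ is real-analytic in $\zeta$, so it suffices to treat small $\zeta$.

For small $\zeta$ the eigenvalues stay simple, and we label them so that $\tilde r_i$ is near $r_i$. For $m\in\mathbb Z^N$ put
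$$\Psi_m(\zeta)=\mathbb E_U\Bigl[\frac{\Delta(r)}{\Delta(\tilde r)}\prod_i(\tilde r_i/r_i)^{m_i}\Bigr].$$
Its Taylor coefficients at $\zeta=0$ are polynomials in $m$.

If the $m_j$ are distinct, then $\det[a_i^{m_j}]/\Delta(a)$ is, up to sign, an irreducible character $\chi$ of $\mathrm{GL}_N$. Schur's lemma gives
$$\mathbb E_U\,\chi(B^\zeta UHU^*)=\chi(H)\,\Phi_m(\zeta),\qquad\Phi_m(\zeta)=\chi(B^\zeta)/\chi(1).$$
Let $v$ be the spectrum of $\log B$. The Harish-Chandra–Itzykson–Zuber formula says that
$$\Phi_m(\zeta)=\frac{\Delta(\zeta v)}{\Delta(e^{\zeta v})}\,\mathbb E_U\,e^{\zeta\operatorname{Tr}(\log B\,\cdot\, U\operatorname{diag}(m)U^*)},$$
with the prefactor extended by continuity. This defines $\Phi_m$ for all $m$, and shows that its Taylor coefficients are symmetric polynomials in $m$. Expanding the determinants gives
$$\sum_{w\in S_N}\operatorname{sgn}(w)\,r^{wm}\,(\Psi_{wm}-\Phi_m)=0.$$
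By antisymmetry, this also holds when $m$ has repeated entries.

The characters $m\mapsto r^{wm}$ of $\mathbb Z^N$ are distinct, hence linearly independent over polynomials. So $\Psi_m=\Phi_m$ for every $m$. When $m$ is a permutation of $(0,\dots,N-1)$, the character $\chi$ is trivial, and we get $\mathbb E_U[\tilde r^m/\Delta(\tilde r)]=r^m/\Delta(r)$. By (1.1), $\mu_r(\lambda)$ is a linear combination of these functions. ∎

**Proof of Theorem 1.4: the inequality.** In the Hilbert–Schmidt metric, $SU(N)$ has Ricci curvature $N/2$. The Bakry–Émery criterion [AGZ, §4.4.2] therefore gives, for smooth $h>0$,
$$\mathbb E[h\log h]-\mathbb Eh\,\log\mathbb Eh\le\frac1N\,\mathbb E\frac{|\nabla h|^2}{h}.\tag{3.1}$$
Put $\beta=B^{1/2}$ and $\tilde H=\beta UHU^*\beta$. Apply (3.1) to $U\mapsto h_\lambda(\tilde H)$ and sum over $\lambda$. By the identity just proved, the left sides add up to $\mathbb E_U\mathrm{KL}(\mu_{\tilde r}\|\mu_r)$.

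To bound the gradient, move $U$ along $e^{sA}U$, where $A\in\mathfrak{su}(N)$ and $\|A\|_{HS}=1$. The derivative of $\tilde H$ is $\beta A\beta^{-1}\tilde H-\tilde H\beta^{-1}A\beta$. In an orthonormal eigenbasis $(v_i)$ of $\tilde H$, its diagonal entries are
$$\tilde r_i\,v_i^*\Xi v_i,\qquad\Xi=\beta A\beta^{-1}-\beta^{-1}A\beta .$$
Only these entries affect the derivative of $h_\lambda$, since $h_\lambda$ is invariant under conjugation by diagonal unitaries. In an eigenbasis of $\beta$ one sees that $\|\Xi\|_{HS}\le2\sinh\varepsilon$. Hence
$$\sum_\lambda\frac{|\nabla h_\lambda|^2}{h_\lambda}\le4\sinh^2(\varepsilon)\sum_iI_i(\tilde r).$$
Proposition 2.1 finishes the proof. ∎

**Proof of Theorem 1.2.** Take matrices $B$ as in Theorem 1.4 whose spectral distributions tend to $\eta$. We use two standard facts.

- By Voiculescu's asymptotic freeness theorem [AGZ, §5.4], $\nu_{\tilde r}\to\nu\boxtimes\eta$ weakly in probability.
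- By Ostrowski's theorem [HJ, Theorem 4.5.9], the eigenvalues can be labelled so that $e^{-\varepsilon}\le\tilde r_i/r_i\le e^\varepsilon$ for all $i$.

By Markov's inequality, the relative entropy is at most twice its mean with probability at least $1/2$. So we can choose one $U$ for each $n$ such that $\tilde r$ is admissible with limit $\nu\boxtimes\eta$ and
$$\mathrm{KL}(\mu_{\tilde r}\|\mu_r)\le1600\sinh^2(\varepsilon)\,\mathbb E_U\operatorname{cl}(\tilde r).\tag{3.2}$$

For (a), cut the bounded range of the $\log|\tilde r_i|$ into intervals of length at most $1/(8\sqrt N)$. The indices of one sign that fall in one interval form a cluster. So $\operatorname{cl}(\tilde r)=O(\sqrt N)$ for every $U$.

For (b), let $\alpha>1/2$ be the Hölder exponent. Cut the pieces of $f$ and of $g$ into intervals of length between $\delta$ and $2\delta$. For large $n$, each interval contains at least $c_1\delta N$ sample points, on which $\log|r_i|$ varies by at most $C_1\delta^\alpha$. The constants $c_1,C_1>0$ depend only on $f,g,c$.

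Fix $\delta$ so small that $C_1\delta^\alpha\le\frac1{16}\sqrt{c_1\delta}$, and put $\varepsilon_0=\frac1{32}\sqrt{c_1\delta}$. For $\varepsilon\le\varepsilon_0$, Ostrowski's bound shows that each of these index sets is a cluster for $\tilde r$, whatever $U$ is. Their number does not depend on $n$, so (3.2) gives (b). ∎

**Example 3.1** (Equal parameters). Let $k=n$ and $f\equiv g\equiv1$, so that $\mu_r$ is the symmetric Krawtchouk ensemble. Take $\eta=\frac12(\delta_{e^\varepsilon}+\delta_{e^{-\varepsilon}})$ with any $\varepsilon>0$, and put $a=\sinh\varepsilon$.

In the limit, $B=\cosh\varepsilon+aR$, where $R$ and $H$ are free self-adjoint involutions of trace zero. Then $BH-(BH)^{-1}=a(RH+HR)$, and $RH$ is a Haar unitary. Since $\nu\boxtimes\eta$ is invariant under $r\mapsto-1/r$, it corresponds to
$$\tilde f(s)=\tilde g(s)=a\cos\pi s+\sqrt{1+a^2\cos^2\pi s}.$$

All $\log|\tilde r_i|$ lie in $[-\varepsilon,\varepsilon]$, and for each sign their limiting density is bounded below there. Cut this interval into equal cells of width $\delta$, so small that each cell has limiting mass above $64\delta^2$ for each sign. For Lipschitz $\varphi$, the function $U\mapsto\int\varphi\,d\nu_{\tilde r}$ is $O(N^{-1/2})$-Lipschitz. By the concentration inequality that follows from (3.1), all cells give clusters outside an event of probability $O(e^{-c_2N^2})$, for some $c_2>0$.

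Hence $\mathbb E_U\operatorname{cl}(\tilde r)=O(1)$, and (3.2) stays bounded for every $a>0$. In particular, no test separates these two sequences of measures with both error probabilities tending to zero, although $\max\tilde f/\min\tilde f$ may be as large as we like.

## 4. Asymptotics for the limit shape and the covariance

For admissible $\nu$ and integers $a,b\ge1$, put
$$t(z)=t_\nu(z)=\int\frac{z}{z-r}\,\nu(dr),\qquad L_a=\sum_{m\in S}e^{am/N},$$
$$\mathcal M_\nu(a)=\frac1a\oint e^{at(z)}\frac{dz}{2\pi\mathrm iz},\qquad\mathcal C_\nu(a,b)=\oint\!\!\oint\frac{e^{at(z)+bt(w)}}{(z-w)^2}\frac{dz\,dw}{(2\pi\mathrm i)^2}.$$
The contours lie in the right half-plane and surround the positive part of the support, with the $w$ contour inside the $z$ contour. Both quantities are weakly continuous in $\nu$ when the supports stay in a compact subset of $\mathbb R\setminus\{0\}$.

**Lemma 4.1.** *Along an admissible sequence with limit $\nu$, we have $N^{-1}\mathbb EL_a\to\mathcal M_\nu(a)$ and $\operatorname{Cov}(L_a,L_b)\to\mathcal C_\nu(a,b)$. The fourth central moment of each $L_a$ is bounded.*

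*Proof.* Let $T_{q,i}$ replace $r_i$ by $qr_i$, and put $\mathcal D_q=\Delta^{-1}\circ\sum_{i\le n}T_{q,i}\circ\Delta$. By (1.1), $\mu_r(\lambda)$ is an eigenfunction of $\mathcal D_q$ with eigenvalue $\sum_{m\in S}q^m$. Hence $\mathbb E\prod_{l\le p}L_{a_l}=\mathcal D_{q_p}\cdots\mathcal D_{q_1}1$, where $q_l=e^{a_l/N}$.

If $h(qz)/h(z)$ is analytic inside the contour, the residue theorem gives
$$\mathcal D_q\prod_ih(r_i)=\prod_ih(r_i)\oint\frac{h(qz)}{h(z)}\prod_i\frac{qz-r_i}{z-r_i}\,\frac{dz}{2\pi\mathrm i(q-1)z}.$$
Iterate this with fixed nested contours and use the Cauchy determinant. For large $N$ we get
$$\mathbb E\prod_{l=1}^pL_{a_l}=\oint\!\cdots\!\oint\det\Bigl[\frac1{q_lz_l-z_{l'}}\Bigr]_{l,l'=1}^p\prod_{l=1}^p\Bigl(\prod_i\frac{q_lz_l-r_i}{z_l-r_i}\Bigr)\frac{dz_l}{2\pi\mathrm i}.$$
The inner products converge uniformly to $e^{a_lt(z_l)}$. The joint cumulant is obtained by keeping only the $p$-cycles in the determinant, and for $p\ge2$ these terms are bounded. The cases $p=1,2,4$ give the lemma. ∎

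Let $\mathbb H$ be the open upper half-plane. For $z,w\in\mathbb H$ put $\mathcal G(z,w)=\log\bigl|\frac{z-\bar w}{z-w}\bigr|$, and set $\mathcal G=0$ if either argument is real.

**Lemma 4.2.** *For admissible $\nu$ there is a function $z_\nu\colon(0,1)\to\overline{\mathbb H}\setminus\{0\}$, of nondecreasing modulus, with the following properties.*

1. *The set $\mathcal L_\nu=\{\tau:z_\nu(\tau)\in\mathbb H\}$ is open and nonempty. On it, $z_\nu$ is continuous and $t(z_\nu(\tau))=\tau$.*
2. *With $\rho_\nu=\frac1\pi\arg z_\nu$, we have $\mathcal M_\nu(a)=\int_0^1e^{a\tau}\rho_\nu(\tau)\,d\tau$.*
3. *We have $\mathcal C_\nu(a,b)=\frac{ab}{2\pi^2}\iint e^{a\tau+b\tau'}d\Gamma_\nu$ for a finite measure $\Gamma_\nu$ on $[0,1]^2$. Off the diagonal in $\mathcal L_\nu^2$, this measure has density $\mathcal G(z_\nu(\tau),z_\nu(\tau'))$.*

*Proof.* We have $\operatorname{Im}t(z)=-\phi(z)\operatorname{Im}z$, where $\phi(z)=\int r|z-r|^{-2}\nu(dr)$. For fixed $u$, the function $\phi(e^{u+\mathrm i\theta})$ is strictly decreasing in $\theta\in(0,\pi)$. Let $\theta(u)$ be its zero. If there is none, put $\theta(u)=\pi$ when the function is positive and $\theta(u)=0$ when it is negative. By strict monotonicity, $\theta(u)$ is jointly continuous in $u$ and $\nu$. Put $\gamma(u)=e^{u+\mathrm i\theta(u)}$.

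*Finitely supported $\nu$.* The subharmonic function $V(z)=\int\log|z-r|\,\nu(dr)$ satisfies $\partial_uV=\operatorname{Re}t$ and $\partial_\theta V=-\operatorname{Im}t$. So $\gamma(u)$ maximizes $V$ on its circle. In particular $\gamma$ avoids the atoms. The rational function $t$ is real on $\gamma$, so $\gamma$ is a piecewise analytic curve.

By the three circles theorem, $V(\gamma(u))$ is convex in $u$. The function $u'\mapsto V(e^{u'+\mathrm i\theta(u)})$ touches it from below at $u$, so $t(\gamma(u))$ is a subgradient. Hence $t\circ\gamma$ is nondecreasing. It is strictly increasing because $t$ is not constant, and it runs from $t(0)=0$ to $t(\infty)=1$. Let $z_\nu(\tau)$ be the point of $\gamma$ where $t=\tau$.

The region $D=\{e^{u+\mathrm i\theta}:|\theta|\le\theta(u)\}$ has the positive atoms in its interior and contains no negative atom. Let $\Psi$ be analytic in $\log z$ on $D$ minus the atoms and real on the positive axis, with at most logarithmic growth at $0$ and $\infty$. Integrate by parts around the positive atoms, and move the contour so that it runs out along $\bar\gamma$ and back along $\gamma$. This gives
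$$\frac1{2\pi\mathrm i}\oint e^{at}\,d\Psi=\frac a\pi\int_0^1e^{a\tau}\operatorname{Im}\Psi(z_\nu(\tau))\,d\tau.\tag{4.1}$$
The choice $\Psi=\log z$ proves property 2.

Next take $\Psi(z)=\oint\frac{e^{bt(w)}}{w-z}\frac{dw}{2\pi\mathrm i}$, with $z$ outside small circles around the positive atoms. The left side of (4.1) is then $\mathcal C_\nu(a,b)$. For $z\in\mathbb H\setminus D$ we have
$$\operatorname{Im}\Psi(z)=\frac1{2\pi\mathrm i}\oint e^{bt(w)}\,d_w\Bigl(\frac1{2\mathrm i}\log\frac{w-z}{w-\bar z}\Bigr)=\frac b{2\pi}\int_0^1e^{b\tau'}\mathcal G(z,z_\nu(\tau'))\,d\tau'.$$
The second equality is (4.1) again. The logarithm is cut along the arc of $|w|=|z|$ from $z$ to $\bar z$ through the negative axis, and this arc misses $D$.

We may let $z$ tend to a nonreal point of $\gamma$. Indeed, $t$ is Lipschitz near such a point, so $|z-z_\nu(\tau')|\ge\mathrm{const}\cdot|\operatorname{Re}t(z)-\tau'|$ and the logarithms are uniformly integrable. At real points of $\gamma$, both $\operatorname{Im}\Psi$ and $\mathcal G$ vanish. This proves property 3, with $d\Gamma_\nu=\mathcal G(z_\nu(\tau),z_\nu(\tau'))\,d\tau\,d\tau'$.

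*General $\nu$.* Take finitely supported $\nu_j\to\nu$, with supports in a fixed compact subset of $\mathbb R\setminus\{0\}$. Uniformly in $j$, the function $t_{\nu_j}$ tends to $0$ at $0$ and to $1$ at $\infty$. So the increasing functions $u_j=\log|z_{\nu_j}|$ are locally bounded on $(0,1)$, uniformly in $j$. By Helly's theorem, a subsequence converges pointwise to a nondecreasing function $u$. Then $z_{\nu_j}\to z_\nu:=\gamma\circ u$ pointwise, and property 2 follows by bounded convergence.

The open set $O=\{u:0<\theta(u)<\pi\}$ is nonempty. Otherwise $\theta$ would be identically $0$ or $\pi$, and $\operatorname{Im}t$ would have one sign on $\mathbb H$. By Stieltjes inversion, $r\,\nu(dr)$ would then have one sign, which is false.

On each component of $O$, the function $t\circ\gamma$ is continuous and is the limit of the inverse functions of the $u_j$. It is strictly increasing, because $t$ is analytic and not constant. Hence $\mathcal L_\nu=t(\gamma(O))$ is open, and $z_{\nu_j}\to z_\nu$ locally uniformly on it. This proves property 1.

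Finally, the positive measures $\Gamma_{\nu_j}$ have bounded mass, since $\mathcal C_{\nu_j}(1,1)$ converges. Their densities converge locally uniformly off the diagonal in $\mathcal L_\nu^2$. So any weak limit point satisfies property 3. ∎

The functions $e^{a\tau}$ with $a\ge1$ span a dense subspace of $C[0,1]$. Hence $\mathcal M_\nu$ determines $\rho_\nu$ almost everywhere, and $\mathcal C_\nu$ determines $\Gamma_\nu$. The two lemmas also give the law of large numbers stated in the introduction.

**Proof of Theorem 1.1.** Take an admissible sequence with limit $\nu$, and take $B$ as in the proof of Theorem 1.2. Integrate the bounded statistic $L_a/N$ against both sides of $\mu_r=\mathbb E_U\mu_{\tilde r}$. Lemma 4.1 and asymptotic freeness give $\mathcal M_\nu=\mathcal M_{\nu\boxtimes\eta}$, so the densities agree.

By multiplicativity of determinants, $\int\log|r|\,d(\nu\boxtimes\eta)=\int\log|r|\,d\nu$ when $\int\log b\,d\eta=0$. So two of these measures that are dilates of each other are equal. It remains to recover $\eta$ from $\nu$ and $\nu\boxtimes\eta$.

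Write $m_p$ for moments, $\kappa_p$ for free cumulants, and $K$ for the Kreweras complement on noncrossing partitions. By [NS, Theorem 14.4],
$$m_p(\nu\boxtimes\eta)=\sum_{P\in NC(p)}\kappa_P(\nu)\,m_{K(P)}(\eta).$$
If $\kappa_1(\nu)\ne0$, the right side is $\kappa_1(\nu)^pm_p(\eta)$ plus terms in lower moments of $\eta$. This determines $\eta$ recursively.

If $\kappa_1(\nu)=0$, then $m_2(\nu\boxtimes\eta)=\kappa_2(\nu)m_1(\eta)^2$ determines $m_1(\eta)>0$. For $p\ge2$, only partitions without singletons contribute to $m_{2p}(\nu\boxtimes\eta)$, and their complements have at least $p+1$ blocks. So no block of a complement has more than $p$ elements. A block of size $p$ forces $P$ to be a pairing and the other blocks to be singletons, as happens for $P=\{1,2\}\{3,4\}\cdots$. Thus $m_p(\eta)$ is the highest moment present, and its coefficient is positive. Again $\eta$ is determined. ∎

**Remark 4.3.** There is a heuristic reason for Theorem 1.1. The $S$-transform of $\nu$ at $\tau-1$ is formally $\tau/((\tau-1)z_\nu(\tau))$; see [AHK] for $S$-transforms of measures on the real line. Convolution with $\eta$ multiplies it by a positive function, and the limit shape sees only its argument. The next proposition shows that the covariance supplies the modulus.

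**Proposition 4.4.** *If $\nu,\nu'$ are admissible, $\mathcal M_\nu=\mathcal M_{\nu'}$ and $\mathcal C_\nu=\mathcal C_{\nu'}$, then $\nu'$ is a dilate of $\nu$.*

*Proof.* The densities agree almost everywhere, so $\mathcal L_\nu\cap\mathcal L_{\nu'}$ contains an interval $I$. By continuity, $\arg z_\nu=\arg z_{\nu'}$ on $I$. Also $\Gamma_\nu=\Gamma_{\nu'}$, so the two functions $\mathcal G$ agree off the diagonal of $I^2$. Now
$$\exp\bigl(2\mathcal G(e^{u+\mathrm i\theta},e^{u'+\mathrm i\theta'})\bigr)=1+\frac{2\sin\theta\sin\theta'}{\cosh(u-u')-\cos(\theta-\theta')},$$
so $\mathcal G$ and the two arguments determine $|u-u'|$. Both moduli are nondecreasing, hence $z_{\nu'}=\alpha z_\nu$ on $I$ for a constant $\alpha>0$. Therefore $t_{\nu'}(\alpha z)=t_\nu(z)$ on an arc in $\mathbb H$, and so on all of $\mathbb H$. Stieltjes inversion finishes the proof. ∎

**Proof of Theorem 1.3.** Suppose that $M_n\to\infty$. Let $\mathcal N$ be the set of probability measures on $\{\kappa^{-1}\le|r|\le\kappa\}$ that satisfy $\int\log|r|\,d\nu=0$ and give each half-line mass at least $\inf_n\min(n,k)/N>0$. This set is compact and contains $\nu_r$ for every $r\in\mathcal R_n$.

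Consider the map $\Theta(\nu)=(\mathcal M_\nu(a),\mathcal C_\nu(a,b))_{a,b\ge1}$ into a countable product of lines, equipped with a metric for the product topology. It is continuous, and it is injective on $\mathcal N$ by Proposition 4.4. So it is a homeomorphism from $\mathcal N$ onto its image.

Let $\hat\Theta_n$ be the array of sample means of the $L_a/N$ and sample covariances of the $L_a$. Choose $\hat\nu_n\in\mathcal N$ to minimize the distance from $\Theta(\hat\nu_n)$ to $\hat\Theta_n$.

Take any sequence $r\in\mathcal R_n$, and any subsequence along which $\nu_r$ converges to some $\nu$. By Lemma 4.1 and Chebyshev's inequality, $\hat\Theta_n\to\Theta(\nu)$ in probability; the sample covariances have variance $O(1/M_n)$ by the fourth moment bound. Hence $\Theta(\hat\nu_n)\to\Theta(\nu)$ and $\hat\nu_n\to\nu$ in probability. Since $W_1$ is bounded on $\mathcal N$, we get $\mathbb EW_1(\hat\nu_n,\nu_r)\to0$. Compactness of $\mathcal N$ gives uniformity in $r$.

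Conversely, suppose that $M_n\le M$ along a subsequence. Take $f\equiv g\equiv1$ and $\eta=\frac12(\delta_{e^\varepsilon}+\delta_{e^{-\varepsilon}})$. Run the proof of Theorem 1.2 with $\det B=1$, and with $\varepsilon\le\min(\varepsilon_0,\log\kappa)$ so small that $MC\varepsilon^2\le\frac12$. Then $r,\tilde r\in\mathcal R_n$.

By Pinsker's inequality, for large $n$ in the subsequence the two laws of the $M_n$ samples are within total variation distance $\frac12$. Every estimator therefore satisfies
$$\mathbb E_rW_1(\hat\nu_n,\nu_r)+\mathbb E_{\tilde r}W_1(\hat\nu_n,\nu_{\tilde r})\ge\tfrac12W_1(\nu_r,\nu_{\tilde r}).$$
The right side tends to $\frac12W_1(\nu,\nu\boxtimes\eta)$, which is positive by Theorem 1.1. ∎
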